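# A SHORT PROOF THAT JOINT COLLOCATION CORRECTS STIFF DECAY RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the decay rate of a scalar model is greatly overestimated, a damped shooting step barely changes its logarithm. A joint Radau collocation step instead removes a fixed proportion of the rate and lowers the nonlinear objective. This is the main theorem of *Overcoming Stiffness Barriers in Neural ODE Training*, where it is proved by a compactness argument with a family of comparison steps. We replace that argument by one substitution. With the linearized stage residual as an unknown, the reciprocal stiffness can be set to zero, and the limiting step solves a diagonal 3 × 3 system. The shooting estimate follows from the chain rule. The proof is self-contained, recovers the full statement with its constants, and gives an error of order $1/(ha)$ for step size $h$ and rate $a$.

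## 1 INTRODUCTION

Training a neural ODE (Chen et al., 2018) requires the data to exert some influence on every rate that is to be learned. The test equation

$$u'=-au,\qquad a=\rho e^{\beta},\qquad \rho>0, \tag{1}$$

shows how this can fail. If $a$ is much too large, the numerical solution is almost independent of the log rate $\beta$, so a poor fit produces a very small shooting gradient (Fronk & Petzold, 2025).

Anonymous (2026) shows that a joint update of the trajectory and the rate behaves differently. On one Radau IIA interval, the log-rate component of the first Levenberg–Marquardt (LM) step tends to a constant $-c\in(-1,0)$ as $a\to\infty$. The corresponding shooting step tends to zero, and the full joint step decreases the collocation objective. This is Proposition 2 of that paper, stated in detail as its Proposition 5 and Corollary 1.

The difficulty is that the least squares problem defining the step has coefficients that diverge with $a$. The original proof therefore identifies the limit indirectly, through limit points of minimizers. Is there a choice of unknowns in which nothing diverges?

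There is, because all the large coefficients occur in the linearized stage residual, and that residual can itself serve as an unknown. This note uses the observation to prove the whole theorem, with an error estimate, from elementary linear algebra. The statements are in Section 3.3 and the complete proof is in Appendices A.1–A.2. Appendix A.3 applies the same substitution to other formulas and to several intervals.

## 2 RELATED WORK

Fronk & Petzold (2025) derive the decay of shooting sensitivities from the stability functions of stiff integrators. The comparison with collocation, including the model problem and the constant $c$, is due to Anonymous (2026). Its Appendix E.3 contains the only earlier argument we know. The preprint of the same title (Chuharski et al., 2027) retains this result and adds a separate convergence theorem for repeated steps with sufficiently small damping. Our numbering and comparisons refer to the 2026 text.

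Least squares problems with heavily weighted rows are classically related to equality constrained problems (Lawson & Hanson, 1974). Van Loan (1985) analyzes this relation through the generalized singular value decomposition. Stewart (1997) and Cox & Higham (1999) use QR factorization, and the latter obtain a direct elimination method in the limit. In the standard weighting theorem the constraint rows are fixed, whereas here they also vary with the weight. We do not use that theorem.

The devices we do use have clear precedents. Replacing states by dynamics residuals as unknowns is the forcing formulation of weak-constraint data assimilation (Trémolet, 2006). Following penalized minimizers through a nonsingular limiting system is familiar from Fiacco & McCormick (1968). Inverting the Runge–Kutta matrix before setting a small parameter to zero is standard for singularly perturbed equations (Hairer & Wanner, 1996, Chapter VI). Our contribution is to show that, applied to this step, these devices make the compactness argument unnecessary.

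## 3 METHOD

We define the collocation problem (3.1) and the two training steps (3.2) as in Anonymous (2026), and then state the result (3.3).

### 3.1 RADAU IIA COLLOCATION

Consider equation 1 on an interval of width $h$, with initial state $u_0$ and endpoint observation $y$. Put $s=ha$, so that $\partial_\beta s=s$. The two-stage Radau IIA formula has

$$A=\begin{pmatrix}5/12&-1/12\\3/4&1/4\end{pmatrix},\qquad b=\begin{pmatrix}3/4\\1/4\end{pmatrix}.$$

The unknowns are the stage increments $k\in\mathbb R^2$, the endpoint $x$, and $\beta$. With stage states $V(k)=u_0\mathbf 1+Ak$, a positive diagonal matrix $W$, and weights $w_c,w_d>0$, define

$$r_C(k,x,\beta)=\begin{pmatrix}W\big(k+sV(k)\big)\\ \sqrt{w_c}\,(x-u_0-b^\top k)\\ \sqrt{w_d}\,(x-y)\end{pmatrix},\qquad F_C=\tfrac12\|r_C\|^2. \tag{2}$$

The three blocks are the stage, continuity, and data residuals. Training starts at $X_0=(k_0,y,\beta)$ with $k_0=(y-u_0)\mathbf 1$, where the last two blocks vanish. Set

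$$V_0=V(k_0)=\begin{pmatrix}(2u_0+y)/3\\ y\end{pmatrix},\qquad v=A^{-1}V_0=\begin{pmatrix}u_0+y\\ y-3u_0\end{pmatrix}.$$

Since $b^\top$ is the last row of $A$, we have $b^\top v=y$.

### 3.2 TRAINING

Let $J_C$ be the Jacobian of $r_C$ at $X_0$. The joint LM step with damping $\mu>0$ is

$$\delta=(\delta k,\delta x,\delta\beta_C)=\arg\min_{p}\big\{\|r_C(X_0)+J_Cp\|^2+\mu\|p\|^2\big\}. \tag{3}$$

Shooting first solves $k+sV(k)=0$ for $k=k(\beta)$. Its residual and LM step are

$$r_S(\beta)=\sqrt{w_d}\,\big(u_0+b^\top k(\beta)-y\big),\qquad \delta\beta_S=-\frac{r_S\,\partial_\beta r_S}{(\partial_\beta r_S)^2+\mu}. \tag{4}$$

### 3.3 SCALAR ANALYSIS

The limit is expressed through the constants

$$\omega=\frac{w_c(w_d+\mu)}{w_c+w_d+\mu},\qquad q=\mu\|v\|^2+\omega y^2,\qquad c=\frac{q}{q+\mu}.$$

For $y>0$ we have $q>0$, and hence $0<c<1$.

**Proposition 1.** *Fix $u_0>y>0$, positive $h,\rho,w_c,w_d,\mu$, and a positive diagonal $W$. As $s=ha\to\infty$,*

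$$\delta\beta_C=-c+O(s^{-1}),\qquad \delta k=-(1-c)v+O(s^{-1}), \tag{5}$$

*while*

$$\delta\beta_S=O(s^{-1}). \tag{6}$$

*In particular, the joint step multiplies the rate by $e^{\delta\beta_C}\to e^{-c}<1$.*

**Corollary 1.** *Under the same hypotheses,*

$$\frac{F_C(X_0+\delta)}{F_C(X_0)}=c^2e^{-2c}+O(s^{-1}). \tag{7}$$

*Hence the full joint step strictly decreases $F_C$ for all sufficiently large $a$.*

The constant $c$ has a simple meaning. The dominant part of the stage residual is the product $sV$. To cancel it to first order, the relative reductions in $s$ and in $V$ must add up to one. Assigning a share $t$ to the rate costs $\mu t^2$, and assigning the remainder to the states costs $q(1-t)^2$. The cheapest division is $t=c$. In the coordinates of Appendix A.1, these two costs appear directly in the objective.

## 4 DISCUSSION

The original proof establishes the existence of the limiting step in four stages:

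1. It bounds the minimizers by means of a trial step.
2. It derives a constraint satisfied by their limit points.
3. It constructs comparison steps to show that each limit point minimizes a constrained problem.
4. It deduces convergence from uniqueness of that minimizer.

The substitution in equation 10 below replaces all four. The comparison steps of the third stage are its special case $z=0$. Leaving $z$ free turns them into a coordinate system, so the actual minimizer can be evaluated and its rate of convergence comes with it.

The shooting estimate also no longer requires computing and expanding the Radau stability function. The scalar minimizations that give $c$, and the rescaling that gives Corollary 1, are essentially those of Anonymous (2026).

**Limitations:** Like the theorem it reproves, our result concerns one step on the scalar test equation with fixed positive damping. We do not address the convergence theorem for repeated steps of Chuharski et al. (2027). The derivative matching bounds and the identification example of Anonymous (2026) are independent of this theorem, and we claim no simplification of them.

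## AI USE STATEMENT

This note and its proofs were produced by an AI system. No step relies on numerical computation.

## APPENDIX

## A ANALYSIS OF TRAINING

Write

$$\varepsilon=1/s,\qquad B_\varepsilon=(A+\varepsilon I)^{-1}.$$

Since $\det(A+\varepsilon I)=\varepsilon^2+\tfrac23\varepsilon+\tfrac16>0$, the matrix $B_\varepsilon$ is a smooth function of $\varepsilon\in\mathbb R$, with $B_0=A^{-1}$.

### A.1 JOINT COLLOCATION

*Proof of Proposition 1, equation 5.* For a step $p=(p_k,p_x,p_\beta)$, the linearization of $k+sV(k)$ at $X_0$ is

$$z=k_0+(I+sA)p_k+s(1+p_\beta)V_0. \tag{8}$$

The terms of equation 3 that contain $p_x$ are $w_c(p_x-b^\top p_k)^2+(w_d+\mu)p_x^2$, and their minimum over $p_x$ is $\omega(b^\top p_k)^2$. Thus $(\delta k,\delta\beta_C)$ minimizes

$$\|Wz\|^2+\mu\|p_k\|^2+\omega(b^\top p_k)^2+\mu p_\beta^2. \tag{9}$$

Take $z$ as the unknown in place of $p_k$. For each $\varepsilon>0$ this is an invertible affine change of variables, because equation 8 is equivalent to

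$$p_k=B_\varepsilon\big[\varepsilon(z-k_0)-(1+p_\beta)V_0\big]. \tag{10}$$

Now equation 9 is a quadratic in $(z,p_\beta)$ whose coefficients are smooth in $\varepsilon$, including at $\varepsilon=0$. There $p_k=-(1+p_\beta)v$, and the quadratic is

$$\|Wz\|^2+q(1+p_\beta)^2+\mu p_\beta^2.$$

Its Hessian is positive diagonal and its minimizer is $(z,p_\beta)=(0,-c)$.

The stationarity equations therefore form a $3\times3$ linear system that is smooth in $\varepsilon$ and nonsingular at $\varepsilon=0$. By Cramer's rule, their unique solution for small $\varepsilon$ is $(0,-c)+O(\varepsilon)$. Hence $\delta\beta_C=-c+O(\varepsilon)$, and equation 10 gives $\delta k=-(1-c)v+O(\varepsilon)$. □

The minimization over $p_x$ also gives the endpoint correction,

$$\delta x=\frac{w_c\,b^\top\delta k}{w_c+w_d+\mu}=-\frac{w_c\,y\,(1-c)}{w_c+w_d+\mu}+O(\varepsilon).$$

*Proof of Corollary 1.* Uniformly for bounded $p$, equation 2 gives

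$$\varepsilon\,\|r_C(X_0+p)\|=e^{p_\beta}\,\|W(V_0+Ap_k)\|+O(\varepsilon).$$

At $p=0$ this is $\|WV_0\|+O(\varepsilon)$, and $WV_0\neq0$. At $p=\delta$ it is $ce^{-c}\|WV_0\|+O(\varepsilon)$, since $V_0+A\,\delta k=cV_0+O(\varepsilon)$. Dividing and squaring gives equation 7. Its limit is below one because $0<c<1$. □

### A.2 SHOOTING

*Proof of Proposition 1, equation 6.* The stage equations have the solution $k=-u_0B_\varepsilon\mathbf 1$, so $r_S$ is a smooth function of $\varepsilon$ near $0$. Since $\partial_\beta\varepsilon=-\varepsilon$, equation 4 gives

$$|\delta\beta_S|\le\frac{|r_S\,\partial_\beta r_S|}{\mu}=\frac{\varepsilon\,|r_S\,\partial_\varepsilon r_S|}{\mu}=O(\varepsilon).\qquad\square$$

This completes the proof of the theorem.

The original proof also records the leading coefficient of $\delta\beta_S$, which can be recovered as follows. We have $B_\varepsilon=A^{-1}-\varepsilon A^{-2}+O(\varepsilon^2)$, $b^\top A^{-1}=(0,1)$, and $A^{-1}\mathbf 1=(2,-2)^\top$. So the smooth function $r_S$ has Taylor expansion $-\sqrt{w_d}\,(y+2u_0\varepsilon)+O(\varepsilon^2)$, and $\delta\beta_S=2w_du_0y/(\mu s)+O(s^{-2})$.

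### A.3 OTHER FORMULAS AND MESHES

The collocation argument is not specific to one Radau interval. Take any Runge–Kutta formula with invertible $A$, and a fixed mesh with widths $h_1,\dots,h_n$. Let the mesh states be $x_0,\dots,x_n$, with $x_0=u_0$ held fixed. Interval $i$ has increments $k_i$, stage states $V_i=x_{i-1}\mathbf 1+Ak_i$, and stage and continuity residuals as in equation 2, with $s=h_ia$. Data residuals may be placed at any of the mesh points.

**Proposition 2.** *Fix starting trajectory variables for which the continuity and data residuals vanish and some $V_i\ne0$. Then there is $\tilde c\in(0,1)$ such that, as $a\to\infty$, the joint LM step satisfies $\delta\beta_C=-\tilde c+O(a^{-1})$ and multiplies $F_C$ by $\tilde c^{\,2}e^{-2\tilde c}+O(a^{-1})$.*

*Proof.* Let $k_i$ and $V_i$ denote the starting values, and put $\varepsilon_i=1/(h_ia)$ and $p_{x,0}=0$. For large $a$, the linearized stage residuals $z_i$ can be taken as unknowns through

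$$p_{k,i}=(A+\varepsilon_iI)^{-1}\big[\varepsilon_i(z_i-k_i)-p_{x,i-1}\mathbf 1-(1+p_\beta)V_i\big]. \tag{11}$$

The LM objective becomes a quadratic in $(z,p_x,p_\beta)$ whose coefficients are smooth in $1/a$ near $0$. At $1/a=0$ it equals

$$\sum_i\|Wz_i\|^2+N(p_x,1+p_\beta)+\mu p_\beta^2,$$

where the quadratic form $N$ collects the continuity, data, and trajectory damping terms.

If $N=0$, the damping terms force $p_x=0$ and $p_k=0$. Then $(1+p_\beta)V_i=0$ for every $i$, so $1+p_\beta=0$. Hence $N$ is positive definite. It follows that the full Hessian is nonsingular and that $\min_{p_x}N=\tilde q\,(1+p_\beta)^2$ for some $\tilde q>0$.

By Cramer's rule the minimizer is smooth in $1/a$ near $0$, and $\delta\beta_C=-\tilde c+O(a^{-1})$ with $\tilde c=\tilde q/(\tilde q+\mu)$. By equation 11, the updated stage states are

$$V_i+\delta x_{i-1}\mathbf 1+A\,\delta k_i=\tilde c\,V_i+O(a^{-1}).$$

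Put $L^2=\sum_ih_i^2\|WV_i\|^2>0$. Then $\|r_C\|^2/a^2$ equals $L^2+O(a^{-1})$ before the step and $\tilde c^{\,2}e^{-2\tilde c}L^2+O(a^{-1})$ after it, which gives the stated ratio. □
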